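\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Sharp Privacy Threshold for Structural Consensus with Secret Random Weights and Curious Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In encrypted consensus protocols, an agent receives state differences multiplied by secret random weights. This paper studies when a coalition of curious agents can recover another agent's initial state exactly from an infinite record of such messages. The setting is the directed protocol of Fang, Chen and Zamani, with ideal encryption, real arithmetic and independent uniform weights, for a class of single-input linear agents that includes first and second order integrators. An agent that listens to someone outside the coalition is always private. Any other agent is private if the smallest Lyapunov exponent of its own loop is below a consensus exponent determined by the coalition, and is disclosed if it is above. The optimal exponential rate of the estimation error is also obtained. For first order leader-following networks under the usual step size condition, every follower on a directed cycle is private even if all other agents collude. For such networks the critical case is settled on trees with equal nominal weights: a follower is disclosed exactly when its parent is a colluding leader and another colluder lies at most two links below it.
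\end{abstract}

\end{frontmatter}

\section{Introduction}

Consensus protocols steer a multi-agent system (MAS) to a common state by feeding back the differences between neighbors \cite{olfati,jadbabaie}. These differences have to be communicated, and an agent that follows the protocol may use what it receives to reconstruct the initial states of others.

One line of defense is noise. Independent noise gives differential privacy at the price of accuracy \cite{huang,nozari}, and correlated noise retains the exact average under a condition on the neighbor sets \cite{mo}. The privacy provided by inherent communication noise was examined recently in \cite{ma}. Secret sharing was used against colluding neighbors in \cite{zhang}.

Another line of defense hides the coupling weights. Ruan, Gao and Wang \cite{ruan} used the Paillier cryptosystem \cite{paillier} to give an agent only the product of a state difference and a secret weight. On an undirected graph, they showed that an agent is protected if it has an honest neighbor and is exposed if all its neighbors collude. An honest neighbor is also assumed in the state decomposition method \cite{wang}. Second order agents were treated in \cite{fang2018}.

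Fang, Chen and Zamani \cite{fang2022} carried the encrypted exchange over to directed leader-following topologies. The sender on each link draws a new weight at every step, and convergence for all weights in given intervals is called structural consensus. They argued that every initial state stays private because a neighbor always has more unknowns than equations. They also suggested that directed links remove the vulnerability of an agent with a sole neighbor. Counting unknowns does not decide these questions. Over an infinite horizon, an adversary can use the statistics of the weights and the decay of the differences. The leader's state, for instance, is revealed by convergence alone.

This paper determines the threshold between privacy and exact disclosure for this protocol. We assume ideal encryption, real arithmetic, independent uniform weights, and a coalition that follows the protocol. Privacy means that the initial state cannot be recovered exactly, even in the limit. The results are as follows.

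First, on any directed graph, an agent that listens to someone outside the coalition is private. For any other agent, the outcome depends on the smallest Lyapunov exponent $\chi_b$ of its own loop and on a consensus exponent $\Lambda_b$. The agent is private if $\chi_b<\Lambda_b$ and disclosed if $\chi_b>\Lambda_b$. The best exponential rate of estimation is $\max\{\chi_b-\Lambda_b,0\}$.

Second, an honest neighbor is often unnecessary. In a first order leader-following network with the usual step size, every follower on a directed cycle is private against all other agents together. For agents of order at least two, the same holds for every follower that is not on a cycle.

Third, the equality $\chi_b=\Lambda_b$ occurs in a basic example, namely a first order tree with equal nominal weights. There we give a necessary and sufficient condition in terms of the graph. A child of a colluding leader is disclosed to a colluder two links downstream, but not to one three links downstream. The reason is that a reflected random walk is recurrent in two dimensions and transient in three. The equality case is not settled for all graphs.

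The closest earlier result is Theorem~2 of \cite{fang2018}. For public weights on an undirected graph, it gives an estimator that succeeds when consensus is fast enough, and a remark there suggests that slow convergence preserves privacy. A related requirement on the decay of injected noise appears in \cite{huang,nozari}. Our exponentially convergent estimator uses the same idea of running the dynamics backward. The main work here is the converse, which has to hold for all estimators, and the critical case. Explaining the same messages by other weights is an idea of \cite{ruan}, where one step is altered and the weights are unrestricted. We have to alter infinitely many bounded weights without making the likelihood vanish.

Section~\ref{sec-problem} describes the model and the adversary. The threshold is proved in Section~\ref{sec-threshold} and applied to leader-following topologies in Section~\ref{sec-leader}. Trees are treated in Section~\ref{sec-tree}. Examples and closing remarks are given in Sections~\ref{sec-examples} and~\ref{sec-conclusion}.

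\section{Problem Formulation}\label{sec-problem}

Consider a directed graph without self-loops on $N\ge2$ agents. An edge $(j,i)$ means that the receiver $i$ listens to the sender $j$, and $\mathbb{N}_i$ is the set of agents to which $i$ listens. The set $\An_i$ consists of $i$ and all agents with a directed path to $i$. An agent $i\ne b$ is a descendant of $b$ if $b\in\An_i$. The topology is leader-following if one agent, labeled $0$, listens to nobody and has all other agents as descendants. These other agents are the followers.

The agents have states $x_i\in\R^\nu$ and scalar inputs, and they obey
\begin{align}\label{eq-model}
x_i[k+1]&=Ax_i[k]+Bu_i[k], &
u_i[k]&=\sum_{j\in\mathbb{N}_i}u_{ij}[k],\nonumber\\
u_{ij}[k]&=a_{ij}[k]\,d_{ij}[k], &
d_{ij}[k]&=K(x_j[k]-x_i[k]).
\end{align}
The number $u_{ij}[k]$ is the message from $j$ to $i$. Two assumptions are in force throughout.

\begin{assumption}\label{as-agent}
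The matrix $A$ is invertible, $(A,B)$ is controllable, $(A,K)$ is observable, and $KB\ne0$.
\end{assumption}

\begin{assumption}
The weights $a_{ij}[k]$, $k\ge0$, are independent, and $a_{ij}[k]$ is uniform on $I_{ij}=[\bar a_{ij}-\delta,\bar a_{ij}+\delta]$, where $0<\delta<\bar a_{ij}$. The initial state $x[0]\in\R^{N\nu}$ has a density and is independent of the weights.
\end{assumption}

Both models of \cite{fang2022} satisfy Assumption~\ref{as-agent}. The first order model has $A=B=1$ and $K=\epsilon>0$. The second order model has
\begin{align}\label{eq-second}
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
K=\begin{bmatrix}\gamma_1&\gamma_2\end{bmatrix},\quad \gamma_1,\gamma_2>0.
\end{align}

In the encrypted exchange of \cite{fang2022}, the sender $j$ draws $a_{ij}[k]$ and learns nothing, while the receiver $i$ learns $u_{ij}[k]$ and nothing else. We take this as the model of the exchange. The graph, the matrices and the intervals are public.

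A coalition is a nonempty set $S$ of agents that follow the protocol and pool their data. Its view $\Obs_n$ consists of its states up to time $n$, together with the messages it has received and the weights it has drawn before time $n$. The whole view is $\Obs_\infty$. An estimator is a measurable function of the view. The agent under attack is always denoted by $b$, and $b\notin S$. It is called \emph{surrounded} if $\mathbb{N}_b\subseteq S$.

\begin{definition}\label{def-privacy}
Agent $b$ is \emph{disclosed} if some estimator based on $\Obs_\infty$ equals $x_b[0]$ with probability one. It is \emph{private} if every such estimator equals $x_b[0]$ with probability zero.
\end{definition}

\begin{remark}
This makes Definition~2 of \cite{fang2022} precise. For a private agent, the conditional law of $x_b[0]$ given $\Obs_\infty$ has no atoms. Hence the probability of an error below $t$ tends to zero with $t$, uniformly over all estimators and horizons. Coarse estimates are not excluded, since one message already gives $d_{ij}[k]$ within a constant factor.
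\end{remark}

We use the theorems of Furstenberg and Kesten \cite{fk} and of Oseledets \cite{oseledets} in the following form. For a product of $k$ independent, identically distributed, bounded matrices, $k^{-1}$ times the logarithm of each singular value converges almost surely (a.s.) to a constant, called a Lyapunov exponent. The largest exponent is also the limit of the corresponding expectations. There is a unit vector, depending measurably on the matrices, along which the product grows with the smallest exponent.

The agents in $\An_i$ form an autonomous subsystem, and their differences $x_l-x_i$ evolve by such a product. Its largest exponent is the \emph{consensus exponent} $\lambda_i$, with $\lambda_i=-\infty$ if $\An_i=\{i\}$. Put
\begin{align*}
D_i[k]=\max_{l,m\in\An_i}\|x_l[k]-x_m[k]\|.
\end{align*}
For $l\in\An_i$ we have $D_l\le D_i$ along every solution, so $\lambda_l\le\lambda_i$. Define
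\begin{align}
\Lambda_b=\min\{\lambda_s:\ s\in S\text{ is a descendant of }b\},
\end{align}
with $\Lambda_b=+\infty$ if there is no such $s$.

The state of $b$ can be written as
\begin{align}\label{eq-own}
x_b[k]&=\Phi_b[k]x_b[0]+\tilde x_b[k],\nonumber\\
\Phi_b[k]&=(A-\sigma_b[k-1]BK)\cdots(A-\sigma_b[0]BK).
\end{align}
Here $\sigma_b[k]=\sum_{j\in\mathbb{N}_b}a_{bj}[k]$, and $\tilde x_b[k]$ is the response to the states of the agents in $\mathbb{N}_b$. If $b$ is surrounded, then $\Obs_k$ determines both $\Phi_b[k]$ and $\tilde x_b[k]$. The \emph{forgetting exponent} $\chi_b$ is the smallest exponent of $\Phi_b[k]$. The function $\det(A-\sigma BK)$ is affine in $\sigma$ and not identically zero, and $\sigma_b[k]$ has a bounded density. Thus $\Phi_b[k]$ is a.s.\ invertible and $\chi_b$ is finite.

All our claims concern events of probability zero or one, and our estimators do not depend on the density of $x[0]$. In the proofs we may therefore take this density proportional to $\exp(-\|x[0]\|)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

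\section{Privacy Threshold}\label{sec-threshold}

The theorem of this section rests on two lemmas. The first says that no single difference decays faster than the disagreement upstream of it.

\begin{lemma}\label{lem-edge}
For every edge $(j,i)$, the exponent $\lambda_i$ is finite. Almost surely, $d_{ij}[k]\ne0$ for all $k$ and
\begin{align*}
\lim_{k\to\infty}\frac1k\ln|d_{ij}[k]|=\lim_{k\to\infty}\frac1k\ln D_i[k]=\lambda_i .
\end{align*}
\end{lemma}

\noindent{\it Proof:}
Let $z$ be the vector of initial differences in $\An_i$, and let $v_k$ be a leading right singular vector of the product that propagates it for $k$ steps. They are independent, so $\Prob(|v_k^{\mathsf T}z|<k^{-2})\le Ck^{-2}$. The Borel--Cantelli lemma gives the limit for $D_i$.

Next, we have
\begin{align*}
d_{ij}[k+1]=KA(x_j[k]-x_i[k])+KB(u_j[k]-u_i[k]).
\end{align*}
For an edge $(m,l)$ with $l\in\{i,j\}$, this is an affine function of $a_{lm}[k]$ with slope $\pm KB\,d_{lm}[k]$. Conditionally on the past,
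\begin{align}\label{eq-small}
\Prob\big(|d_{ij}[k+1]|<t\,|d_{lm}[k]|\big)\le\frac{t}{\delta|KB|},\quad t>0.
\end{align}
The choice $(m,l)=(j,i)$ shows by induction that $d_{ij}[k]\ne0$ a.s.\ and that $\E\ln|d_{ij}[k]|\ge-C(k+1)$. Hence $\lambda_i$ is finite.

By \eqref{eq-small} and the Borel--Cantelli lemma, $|d_{ij}[k+1]|\ge k^{-2}|d_{lm}[k]|$ for all such pairs of edges and all large $k$. Now take any edge $(m,l)$ with $l\in\An_i$. Apply the last inequality along a path from $l$ to $i$, then pass to $(j,i)$ and stay there. For large $k$, this yields
\begin{align}\label{eq-chain}
|d_{ij}[k]|\ge k^{-2n}|d_{lm}[k-n]|,\quad N\le n\le N+\nu .
\end{align}
The number $KA^\tau(x_m[k]-x_l[k])$ equals $d_{lm}[k+\tau]$ minus a combination of the inputs of $l$ and $m$ at times $k,\dots,k+\tau-1$. These inputs are bounded combinations of differences on edges within $\An_i$. By observability,
\begin{align*}
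D_i[k]\le C\max\{|d_{lm}[k+\tau]|:\ l\in\An_i,\ m\in\mathbb{N}_l,\ 0\le\tau<\nu\}.
\end{align*}
Together with \eqref{eq-chain}, this gives $|d_{ij}[k]|\ge ck^{-2(N+\nu)}D_i[k-N-\nu]$ for large $k$. The bound $|d_{ij}[k]|\le CD_i[k]$ finishes the proof.
\eproof

The second lemma compares two executions with the same view. Write $\omega$ for the initial state together with all weights. Fix a set $\Hid$ of edges whose senders are outside $S$, and a unit vector $\xi\in\R^\nu$ that depends only on the weights outside $\Hid$.

A \emph{substitution} of size $\eta\in[0,1]$ turns $\omega$ into $\omega'$. It adds $\eta\xi$ to $x_b[0]$ and replaces each weight $a_{ij}[k]$ on $\Hid$ by $\varphi(a_{ij}[k])$. Here $\varphi$ is an increasing $C^1$ diffeomorphism of $\R$. It may depend measurably on the edge, on $k$, on $x[0]$, on the weights outside $\Hid$, and on the weights before time $k$. On the basis of the same information the rule may stop, after which $\varphi$ is the identity.

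Let $J_n$ be the product of the derivatives $\varphi'(a_{ij}[k])$ over $\Hid$ and $k<n$. Set $J_n=0$ instead if the rule stops, or a new weight leaves its interval, before time $n$. Put $J_\infty=\liminf_n J_n$. The substitution is \emph{invisible} if $\omega$ and $\omega'$ have the same view $\Obs_n$ whenever $J_n>0$.

\begin{lemma}\label{lem-sub}
Suppose that an invisible substitution is given for each $\eta\in[0,1]$, with common $\Hid$ and $\xi$.
\begin{itemize}
\item[(i)] If $\Prob(J_\infty>0)\to1$ as $\eta\to0$, then $b$ is private.
\item[(ii)] Let $0<\eta_0\le1$, and let $G$ be an event on which $J_n\ge1/2$ for all $\eta\le\eta_0$. Then every estimator $\hat x$ based on $\Obs_n$ satisfies
\begin{align*}
\Prob\big(G\cap\{\|\hat x-x_b[0]\|<t\}\big)\le12t/\eta_0,\quad t>0.
\end{align*}
\end{itemize}
\end{lemma}

\noindent{\it Proof:}
Let $F$ be an event that involves the weights on $\Hid$ only before a finite time $n$. Change variables in the weights on $\Hid$ at time $n-1$, then at time $n-2$, and so on. Finally translate $x_b[0]$, which changes the initial density by a factor of at most $\exp(1)<3$. This gives
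\begin{align}\label{eq-change}
\E\big[J_n\mathbf 1_F(\omega')\big]\le3\,\Prob(F).
\end{align}
By Fatou's lemma, \eqref{eq-change} holds with $J_\infty$ for all these events. They form a generating algebra, and both sides are finite measures in $F$. So it holds with $J_\infty$ for every event.

For (i), suppose that $\hat x=x_b[0]$ with probability $p>0$. For all small $\eta$ we have $\Prob(J_\infty>0)>1-p$. Applying \eqref{eq-change} to $F_\eta=\{x_b[0]-\hat x=\eta\xi\}$ gives $\Prob(F_\eta)>0$. These are uncountably many disjoint events, which is impossible.

For (ii), let $p$ be the probability to be bounded. Consider the events $\{\|x_b[0]-\hat x-\eta\xi\|<t\}$ for $\eta=0,2t,4t,\dots$ up to $\eta_0$. They are disjoint, there are at least $\eta_0/(2t)$ of them, and each has probability at least $p/6$ by \eqref{eq-change}.
\eproof

Our substitutions are made invisible in the following way. Let $U$ be a set of agents with $b\in U$ and $U\cap S=\emptyset$. Suppose that the state of each $i\in U$ is displaced by $\eta\Delta_i[k]$, where $\Delta_i$ does not depend on $\eta$. On every edge $(i,j)$ that leaves $U$, use
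\begin{align}\label{eq-comp}
\varphi(a)=a\,\frac{d_{ji}[k]}{d_{ji}[k]+\eta K\Delta_i[k]},
\end{align}
and stop if $\eta|K\Delta_i[k]|\ge|d_{ji}[k]|/2$. Leave unchanged all weights drawn outside $U$. The agents outside $U$ then keep their states and their received messages, so the substitution is invisible.

Let $m_{ji}[k]<1/2$ be the distance from $a_{ji}[k]$ to the nearer endpoint of $I_{ji}$, divided by $\bar a_{ji}+\delta$. Put
\begin{align}\label{eq-gamma}
\Gamma_n=\sum_{k<n}\ \sum_{(i,j)\text{ leaving }U}\frac{|K\Delta_i[k]|}{m_{ji}[k]\,|d_{ji}[k]|}.
\end{align}
If $\eta\Gamma_n\le1/2$, these edges cause no stop before time $n$. Their weights change by a relative amount of at most $m_{ji}[k]$, and so remain in their intervals. They contribute a factor of at least $\exp(-\eta\Gamma_n)>1/2$ to $J_n$. Note also that a.s.\ $m_{ji}[k]\ge k^{-2}$ for all large $k$.

\begin{theorem}\label{thm-main}
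Consider the MAS \eqref{eq-model} on any directed graph, with any coalition $S$.
\begin{itemize}
\item[(i)] If $b$ is not surrounded, or has no descendant in $S$, then $b$ is private.
\end{itemize}
In the remaining case, let $\kappa=\max\{\chi_b-\Lambda_b,0\}$.
\begin{itemize}
\item[(ii)] If $\chi_b<\Lambda_b$, then $b$ is private.
\item[(iii)] If $\chi_b>\Lambda_b$, then $b$ is disclosed. For a descendant $s\in S$ with $\lambda_s=\Lambda_b$, the estimator
\begin{align}\label{eq-est}
\hat x[n]=\Phi_b[n]^{-1}\big(x_s[n]-\tilde x_b[n]\big)
\end{align}
satisfies $\lim_n n^{-1}\ln\|\hat x[n]-x_b[0]\|=-\kappa$ a.s.
\item[(iv)] Whatever the value of $\chi_b-\Lambda_b$, all estimators $\hat x[n]$ based on $\Obs_n$ satisfy $\liminf_n n^{-1}\ln\|\hat x[n]-x_b[0]\|\ge-\kappa$ a.s.
\end{itemize}
\end{theorem}

\noindent{\it Proof:}
(i) If $b$ has no descendant in $S$, the view is a function of the weights and the other initial states. Given these, $x_b[0]$ has a density.

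Suppose now that $l\in\mathbb{N}_b\setminus S$. Let $\mathcal G$ consist of the other initial states and all weights, except for $a_{bl}[k]$ and the weights drawn by $b$ at times $k<\nu$. Given $\mathcal G$, $x_b[0]$ and the past, the input $u_b[k]$ and the messages sent by $b$ at a time $k<\nu$ are independent. By Lemma~\ref{lem-edge}, they are uniform on intervals of positive length. Thus $x_b[0]$, these messages and $u_b[0],\dots,u_b[\nu-1]$ have a joint density given $\mathcal G$.

By controllability, replacing the $\nu$ inputs by $x_b[\nu]$ is an invertible linear change of these variables. Hence $x_b[0]$ has a density given $\mathcal G$, the messages and $x_b[\nu]$. These data determine $\Obs_\infty$, so $b$ is private.

(ii) and (iv). Choose a unit vector $\xi$, depending only on the weights of the edges into $b$, such that $\Phi_b[k]\xi$ grows with exponent $\chi_b$. Let $U$ consist of $b$ and its descendants $i$ with $\lambda_i<\Lambda_b$. Then $U\cap S=\emptyset$, and every edge that leaves $U$ ends at an agent $j$ with $\lambda_j\ge\Lambda_b$. Let $\Hid$ be the set of these edges.

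Put $\Delta_b[0]=\xi$ and $\Delta_i[0]=0$ for $i\ne b$. Keep $\Delta_i=0$ outside $U$, and let
\begin{align*}
\Delta_i[k+1]=A\Delta_i[k]+BK\sum_{j\in\mathbb{N}_i}a_{ij}[k](\Delta_j[k]-\Delta_i[k]),\quad i\in U.
\end{align*}
Under the substitution \eqref{eq-comp}, the new states are $x_i+\eta\Delta_i$ until the rule stops.

Since $b$ is surrounded, $\Delta_b[k]=\Phi_b[k]\xi$. Let $i\in U\setminus\{b\}$. Every descendant of $b$ in $\An_i$ has consensus exponent at most $\lambda_i$ and therefore lies in $U$. So the restriction of $\Delta$ to $\An_i$ solves \eqref{eq-model}, and $\Delta_i-\Delta_b$ grows with exponent at most $\lambda_i<\Lambda_b$.

By Lemma~\ref{lem-edge}, the denominators in \eqref{eq-gamma} have exponent at least $\Lambda_b$. If $\chi_b<\Lambda_b$, the terms of \eqref{eq-gamma} decay exponentially. Then $\Gamma_\infty<\infty$ a.s., and Lemma~\ref{lem-sub}(i) proves (ii).

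In all cases $\Gamma_n\le\exp((\kappa+o(1))n)$ a.s. Fix $\alpha>0$ and apply Lemma~\ref{lem-sub}(ii) with
\begin{align*}
\eta_0=\exp(-(\kappa+\alpha)n),\quad t=\exp(-(\kappa+2\alpha)n),\quad G=\{\eta_0\Gamma_n\le1/2\}.
\end{align*}
The event $G$ holds a.s.\ for all large $n$, and the bounds $12\exp(-\alpha n)$ are summable. So the error is a.s.\ at least $t$ for all large $n$. Letting $\alpha\to0$ proves (iv).

(iii) By \eqref{eq-own}, the error of \eqref{eq-est} is $\Phi_b[n]^{-1}(x_s[n]-x_b[n])$. Its norm is at most $\|\Phi_b[n]^{-1}\|D_s[n]=\exp((\Lambda_b-\chi_b+o(1))n)$. The matching lower bound is (iv).
\eproof

\begin{remark}\label{rmk-partial}
Theorem~\ref{thm-main} assumes neither a spanning tree nor convergence. For $\nu\ge2$, a surrounded agent can be private although part of its state is learned. The vectors $y$ for which $\Phi_b[k]y+\tilde x_b[k]-x_s[k]$ has exponent at most $\Lambda_b$ form an affine space through $x_b[0]$ that is known to the coalition. Its codimension is the number of exponents of $\Phi_b[k]$ above $\Lambda_b$.
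\end{remark}

\section{Leader-Following Topologies}\label{sec-leader}

\subsection{First order Dynamics}

Here $x[k+1]=W[k]x[k]$, where $W[k]=I-\epsilon L[k]$ and $L[k]$ is the Laplacian of the weights. We impose the step size condition of \cite{fang2022},
\begin{align}\label{eq-step}
\epsilon\sum_{j\in\mathbb{N}_i}(\bar a_{ij}+\delta)<1\quad\text{for all }i.
\end{align}
Then $W[k]$ is row stochastic, and its diagonal entries and edge entries are at least some $w_0>0$. Also $\chi_b=\E\ln(1-\epsilon\sigma_b[0])$. Write $e_i=x_i-x_0$.

For a follower $b$ and a descendant $s$, put $R=\An_s\setminus\{0,b\}$. Let $\mu_{b,s}$ be the largest exponent of the product of the principal submatrices $W_{RR}[k]$. Let $\mu_b$ be the minimum of $\mu_{b,s}$ over the descendants $s\in S$.

\begin{theorem}\label{thm-first}
Consider the first order MAS with a leader-following topology, under \eqref{eq-step}.
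\begin{itemize}
\item[(i)] The leader is disclosed to every coalition of followers.
\item[(ii)] A follower on a directed cycle is private against every coalition.
\item[(iii)] Let $b$ be a surrounded follower that lies on no directed cycle and has a descendant in $S$. Then $b$ is private if $\chi_b<\mu_b$ and disclosed if $\chi_b>\mu_b$.
\end{itemize}
\end{theorem}

\noindent{\it Proof:}
(i) In a product of $N$ consecutive matrices $W[k]$, every entry of the leader's column is at least $w_0^N$. Hence every state converges to $x_0$.

(ii) Let $\ell$ be the length of a cycle through $b$. The $(b,b)$ entry of a product of $\ell$ consecutive matrices exceeds the product of their $(b,b)$ entries by at least $w_0^\ell$. The latter product is at most one. So the solution that starts from $1$ at $b$ and from $0$ elsewhere satisfies
\begin{align*}
e_b[n\ell]\ge(1+w_0^\ell)^n\,\Phi_b[n\ell].
\end{align*}
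Thus $\Lambda_b\ge\lambda_b>\chi_b$, and Theorem~\ref{thm-main} applies.

(iii) All entries are nonnegative, so $\lambda_s\ge\mu_{b,s}$. Privacy for $\chi_b<\mu_b$ follows from Theorem~\ref{thm-main}.

Suppose that $\mu_{b,s}<\chi_b$ for some descendant $s\in S$, and put $z_i=e_i/\Phi_b$. By (i) the coalition knows $x_0$, and hence $z_i$ for $i\in S$. Since $b$ lies on no cycle, the followers in $\An_b\setminus\{b\}$ form a subset of $R$ whose errors evolve autonomously. For these agents, $z_i$ decays exponentially. The increments
\begin{align*}
z_b[k+1]-z_b[k]=\sum_{j\in\mathbb{N}_b}\frac{W_{bj}[k]}{W_{bb}[k]}\,z_j[k]
\end{align*}
are therefore exponentially small, and they are known to the coalition. So $z_b[k]$ converges exponentially to a limit $z_*$, and it suffices to recover $z_*$.

We have $z_R[k+1]=Q[k]z_R[k]+v[k]z_b[k]$, where $Q=W_{RR}/W_{bb}$ and $v=W_{Rb}/W_{bb}$. The product $Q[k,t]=Q[k-1]\cdots Q[t]$ has a negative largest exponent. Choose $n$ with $\E\ln\|Q[n,0]\|<0$, and then $\alpha\in(0,1)$ with $\E\|Q[n,0]\|^\alpha<1$. Independence gives $\E\|Q[k,t]\|^\alpha\le C\rho^{2(k-t)}$ for some $\rho<1$.

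The sum $\sum_{t=0}^k\rho^{t-k}\|Q[k,t]\|^\alpha$ thus has bounded expectation, so it is a.s.\ at most $k^2$ for large $k$. For such $k$,
\begin{align}\label{eq-Q}
\|Q[k,t]\|\le k^{2/\alpha}\rho^{(k-t)/\alpha},\quad 0\le t\le k.
\end{align}
Extend the weights to negative times and put $y[k]=\sum_{t<k}Q[k,t+1]v[t]$. The series converges by the moment bound. The process $y$ is stationary and ergodic, and $y_s[k]>0$ because there is a path from $b$ to $s$. By \eqref{eq-Q}, $z_R[k]-z_*y[k]\to0$. The ergodic theorem now gives
\begin{align*}
\frac1n\sum_{k<n}\arctan z_s[k]\ \to\ \Psi(z_*),\qquad \Psi(z)=\E\arctan(z\,y_s[0]).
\end{align*}
Indeed, the averages of $\arctan(z\,y_s[k])$ converge a.s.\ for all rational $z$, and hence for all $z$ by monotonicity. The function $\Psi$ is known and strictly increasing, so $z_*$ is determined.
\eproof

\begin{remark}
A single curious agent never discloses a follower in this setting. To do so it would have to be the follower's only neighbor and also its descendant, which puts the follower on a cycle. Thus the first order privacy claim of \cite{fang2022} holds for followers against one agent. It fails for the leader, and it can fail for a follower against two agents.
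\end{remark}

\begin{remark}
Theorems~\ref{thm-main} and~\ref{thm-first} leave only the tie $\chi_b=\mu_b$ open in this setting. The number $\mu_b$ does not depend on the weights $\bar a_{bj}$, while $\chi_b$ is strictly decreasing in each of them. So ties form a null set of nominal weights. They do occur when the nominal weights are equal, as in Section~\ref{sec-tree}.
\end{remark}

\subsection{Second order Dynamics}

For higher order agents, random weights separate the exponents of $\Phi_b[k]$. We use Furstenberg's criterion \cite{furstenberg,ledrappier}. Let $F$ be a random invertible matrix with $\ln\|F\|$ and $\ln\|F^{-1}\|$ integrable. If all exponents of the product of independent copies of $F$ coincide, then some probability measure on the set of lines is invariant under almost every value of $F$.

\begin{theorem}\label{thm-second}
Agent $b$ is private against every coalition in each of the following cases.
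\begin{itemize}
\item[(i)] The order is $\nu\ge2$, the set $\mathbb{N}_b$ is nonempty, and $b$ lies on no directed cycle.
\item[(ii)] The dynamics are \eqref{eq-second}, the topology is leader-following, $b$ is a follower with $0<(\gamma_2-\gamma_1)\sum_j\bar a_{bj}<1$, and $\delta$ is sufficiently small for the given nominal weights and gains.
\end{itemize}
\end{theorem}

\noindent{\it Proof:}
(i) An initial state that is nonzero only at $b$ leaves the rest of $\An_b$ at zero. So $\lambda_b$ is at least the largest exponent of $\Phi_b[k]$. By Theorem~\ref{thm-main}, it suffices to show that the exponents of $\Phi_b[k]$ are not all equal.

Otherwise, a probability measure $\pi$ on lines is invariant under $F(\sigma)=A-\sigma BK$ for almost all $\sigma$ in an interval. Put $v=A^{-1}B$, so that $F(\sigma)v=(1-\sigma Kv)B$. For two such values $\sigma,\sigma'$ that are close together, $\pi$ is invariant under
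\begin{align*}
F(\sigma)^{-1}F(\sigma')=I+t\,vK,\qquad t\ne0,\quad 1+tKv>0.
\end{align*}
The $n$th power of this matrix is $I+t_nvK$ with $t_n$ monotone, so the orbit of every line converges. By Poincar\'e recurrence, $\pi$ is carried by the fixed lines. These are the line $\R v$ and the lines in $\ker K$. On them $F(\sigma)$ acts as $A$, so $\pi$ is invariant under $A$.

If $\R v$ has positive mass, then so has $\R B$. Since $KB\ne0$, the two lines coincide. Then $B$ is an eigenvector of $A$, contrary to controllability. Hence $\pi$ is carried by $\ker K$, and by invariance it is carried by $\bigcap_\tau\ker KA^\tau$. This contradicts observability.

(ii) By (i), we may assume that $b$ lies on a cycle. Put $\gamma=\gamma_2-\gamma_1$ and $\bar\sigma=\sum_j\bar a_{bj}$. Since $\det F(\sigma)=1-\gamma\sigma$, Jensen's inequality gives $\chi_b\le\frac12\ln(1-\gamma\bar\sigma)$ for small $\delta$.

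The block of the nominal Laplacian on the strongly connected component of $b$ is irreducible and has size at least two. By the Perron--Frobenius theorem, it has a real eigenvalue $\sigma_1<\bar\sigma$. The nominal error dynamics on $\An_b$ include the eigenvalues of $F(\sigma_1)$. Their spectral radius is therefore at least $\sqrt{1-\gamma\sigma_1}>\sqrt{1-\gamma\bar\sigma}$.

Choose $\rho$ strictly between these two square roots and different from the modulus of every eigenvalue. Split the nominal error space at modulus $\rho$ and use adapted norms. The cone in which the component above $\rho$ dominates the other is invariant under every sufficiently close matrix, and that component is multiplied in norm by at least $\rho$. So $\lambda_b\ge\ln\rho>\chi_b$ for small $\delta$.
\eproof

\section{Trees with Equal Nominal Weights}\label{sec-tree}

In this section the agents are of first order, the graph is a directed tree rooted at the leader, all nominal weights are equal, and \eqref{eq-step} holds. We absorb $\epsilon$ into the weights, so that $K=1$. A follower $i$ with parent $p$ then obeys
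\begin{align}\label{eq-tree}
e_i[k+1]=(1-w_i[k])e_i[k]+w_i[k]e_p[k],
\end{align}
where the $w_i[k]$ are independent and uniform on $[w_-,w_+]\subset(0,1)$. Write $d_i=e_p-e_i$. Let $f$ be the solution of \eqref{eq-tree} with $f_0=0$ and $f_i[0]=1$ for all followers.

All followers have the same forgetting exponent $\chi$, and $\ln\Phi_i[k]-k\chi$ is a centered random walk with bounded steps. Let $s_0$ be the standard deviation of a step. By the strong approximation theorem \cite{kmt}, there are independent standard Brownian motions $Y_i$, on an extended probability space, with
\begin{align}\label{eq-kmt}
\ln\Phi_i[k]=k\chi+s_0Y_i(k)+O(\ln k)\quad\text{a.s.}
\end{align}

\begin{lemma}\label{lem-tree}
Almost surely, the following hold for every follower $i$ with parent $p$.
\begin{itemize}
\item[(i)] $f_p[k]\le f_i[k]$ for all $k$, and $f_i[k]-f_p[k]\ge w_-^Nf_i[k]$ for $k\ge N$.
\item[(ii)] If $p\ne0$, then $\Phi_i[k]/f_i[k]\le\exp(-k^{1/4})$ for large $k$.
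\item[(iii)] For every initial state, $e_i[k]/f_i[k]\to e_l[0]$, where $l$ is the child of the leader in $\An_i$.
\item[(iv)] $\inf_k|d_i[k]|/f_i[k]>0$.
\end{itemize}
\end{lemma}

\noindent{\it Proof:}
(i) If the ordering holds at time $k$, then $f_i[k+1]\ge f_p[k]\ge f_p[k+1]$, so it holds at all times. Suppose that $f_p[k]$ exceeds the value at its parent by at least $w_-^{\ell-1}f_p[k]$. Then
\begin{align*}
f_p[k+1]\le(1-w_-^\ell)f_p[k]\le(1-w_-^\ell)f_i[k+1].
\end{align*}
Induction on the depth $\ell$ of $p$ gives the second claim.

(ii) Variation of constants gives $f_i[k]/\Phi_i[k]\ge w_-\max_{t<k}\Phi_p[t]/\Phi_i[t]$. By the reflection principle, the maximum of $Y_p-Y_i$ on $[0,T]$ is below $T^{1/3}$ with probability at most $CT^{-1/6}$. Apply the Borel--Cantelli lemma along $T=2^j$, and use monotonicity of the maximum and \eqref{eq-kmt}.

(iii) If $p=0$, the ratio is constant. Otherwise $e_i[k+1]/f_i[k+1]$ is a convex combination of $e_i[k]/f_i[k]$ and $e_p[k]/f_p[k]$. The first coefficient is $(1-w_i[k])f_i[k]/f_i[k+1]$. The product of these positive coefficients is $\Phi_i[k]/f_i[k]$, which tends to zero. So the ratio of $i$ has the same limit as that of $p$.

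(iv) Almost surely $e_l[0]\ne0$. For large $k$ the bound follows from (i) and (iii), and $d_i[k]$ never vanishes by Lemma~\ref{lem-edge}.
\eproof

The next lemma separates two links from three. For its first part, we perturb the harmonic function that Varadhan and Williams \cite{vw} used for reflected Brownian motion in a wedge; see \cite{afm} for lattice walks. For its second part, define
\begin{align}\label{eq-lpp}
G_i(t)=\max_{0=t_0\le\dots\le t_i=t}\ \sum_{l=1}^i\big(Y_l(t_l)-Y_l(t_{l-1})\big).
\end{align}
Baryshnikov \cite{baryshnikov} proved that $G_1(1),\dots,G_n(1)$ have the joint law of the largest eigenvalues of the leading principal submatrices of a Hermitian matrix $M$ from the Gaussian unitary ensemble. Its entries on and above the diagonal are independent, the diagonal entries are standard normal, and the others are complex normal with $\E|M_{lm}|^2=1$.

\begin{lemma}\label{lem-polya}
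On a path $0\to1\to2\to3\to4$ that starts at the leader, the following hold a.s.
\begin{itemize}
\item[(i)] $\liminf_k f_3[k]/f_1[k]<\infty$.
\item[(ii)] For every large integer $j$, there is $i\in\{2,3,4\}$ such that $f_{i-1}[k]/f_i[k]\le\exp(-j)$ for all $k\in[j^3,(j+3)^3]$.
\end{itemize}
\end{lemma}

\noindent{\it Proof:}
(i) Put $q_i=\ln(f_i/f_{i-1})\ge0$ for $i=2,3$. One step adds $\chi+\zeta_i+\beta_i$ to $\ln f_i$, where $\zeta_i=\ln(1-w_i)-\chi$, $\beta_1=0$, and
\begin{align*}
0\le\beta_i=\ln\Big(1+\frac{w_i}{1-w_i}\exp(-q_i)\Big)\le C\exp(-q_i),\quad i=2,3.
\end{align*}
Let $P$ be the orthogonal projection of $(\ln f_1,\ln f_2,\ln f_3)$ onto the plane perpendicular to $(1,1,1)$. It is a Markov chain in a wedge of angle $\pi/3$. Take polar coordinates $(r,\vartheta)$ with $\vartheta=0$ on the wall $q_2=0$ and $\vartheta=\pi/3$ on the wall $q_3=0$.

A step of $P$ is $\zeta+\beta_2v_2+\beta_3v_3$. The projected noise $\zeta$ is bounded and centered, with covariance $s_0^2I$. The projected unit vectors $v_2$ and $v_3$ have polar angles $2\pi/3$ and $0$. On a slightly larger sector, define
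\begin{align*}
H=\ln r+\frac{\vartheta}{\sqrt3}+r^{-1/2}\,\vartheta\Big(\vartheta-\frac\pi3\Big).
\end{align*}
Up to the factor $\|v_i\|$, the derivative along $v_2$ on the wall $\vartheta=0$ is $-\frac12\partial_r+\frac{\sqrt3}{2r}\partial_\vartheta$. The derivative along $v_3$ on the wall $\vartheta=\pi/3$ is the negative of this operator. Applied to $H$, both give $-\frac{\sqrt3\pi}{6}r^{-3/2}$.

The second derivatives of $H$ are $O(r^{-2})$. So, within a bounded distance of $P$ and for large $r$,
\begin{align*}
v_i^{\mathsf T}\nabla H\le-cr^{-3/2}+C(1+q_i)r^{-2}.
\end{align*}
This is negative unless $q_i\ge c\sqrt r$, in which case $\beta_i\le C\exp(-c\sqrt r)$. Thus adding $\beta_2v_2+\beta_3v_3$ to $P+\zeta$ increases $H$ by at most $C\exp(-c\sqrt r)$.

Put $V=\ln H$ for large $r$. The Laplacian of $H$ is $O(r^{-5/2})$ and $\|\nabla H\|^2\ge r^{-2}$, so the Laplacian of $V$ is at most $-c(r\ln r)^{-2}$. The third derivatives of $V$ are $O(r^{-3})$. By Taylor's formula, the expected change of $V$ in one step is at most
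\begin{align*}
-c(r\ln r)^{-2}+Cr^{-3}+C\exp(-c\sqrt r),
\end{align*}
which is negative for $r$ above some large $r_0$.

Start at any time at which $r>r_0$ and stop when $r\le r_0$. Then $V$ is a nonnegative supermartingale and has a finite limit. Since $V\to\infty$ as $r\to\infty$, the event $r\to\infty$ has probability zero. This proves (i).

(ii) Expanding \eqref{eq-tree} writes $f_i[k]$, $i\le4$, as a sum of at most $(k+1)^3$ positive terms. Each term follows a route that starts at a follower at time $0$ and reaches $i$ at time $k$. It has a factor $1-w_l[t]$ for each step spent at $l$ and a factor in $[w_-,w_+]$ for each move. Comparing the sum with its largest term and using \eqref{eq-kmt}, we obtain
\begin{align}\label{eq-fG}
\ln f_i[k]=k\chi+s_0G_i(k)+O(\ln k).
\end{align}

Let $M$ have size four. If its largest eigenvalue is at most $M_{11}+t$, then $(M_{11}+t)I-M$ is positive semidefinite. This forces
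\begin{align*}
|M_{1l}|^2\le t\,(t+|M_{11}-M_{ll}|),\quad l=2,3,4.
\end{align*}
The variables $|M_{1l}|^2$ are independent exponentials of mean one, independent of the diagonal. Hence $\Prob(G_4(1)-G_1(1)\le t)\le Ct^3$ for $t\le1$. By Brownian scaling,
\begin{align*}
\Prob\big(G_4(j^3)-G_1(j^3)\le j^{9/8}\big)\le Cj^{-9/8}.
\end{align*}
This is summable. So, for all large $j$, some $i\in\{2,3,4\}$ has $G_i(j^3)-G_{i-1}(j^3)\ge j^{9/8}/3$.

On $[j^3,(j+3)^3]$, each $Y_l$ a.s.\ oscillates by $O(j\ln j)$. The same holds for each $G_i$, as one sees by extending or truncating a maximizer in \eqref{eq-lpp}. So the gap stays above $j^{9/8}/4$ on this interval, and \eqref{eq-fG} gives (ii).
\eproof

\begin{theorem}\label{thm-tree}
Consider the first order MAS on a directed tree rooted at the leader, with equal nominal weights and under \eqref{eq-step}. A follower $b$ is disclosed if its parent is the leader, the leader belongs to $S$, and $S$ contains a child or a grandchild of $b$. In every other case, $b$ is private.
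\end{theorem}

\noindent{\it Proof:}
By Theorem~\ref{thm-main}(i), we may assume that the parent of $b$ belongs to $S$. There are three cases.

\emph{Case 1: the parent is not the leader.} Use \eqref{eq-comp} with $U=\{b\}$ and $\Delta_b=\Phi_b$. For a child $j$ of $b$, Lemma~\ref{lem-tree} gives
\begin{align*}
\Phi_b[k]/|d_j[k]|=O(\Phi_b[k]/f_b[k])=O(\exp(-k^{1/4})).
\end{align*}
So $\Gamma_\infty<\infty$ a.s., and $b$ is private by Lemma~\ref{lem-sub}(i).

\emph{Case 2: the parent is the leader, and a child or grandchild $s$ of $b$ is in $S$.} Here $f_b=\Phi_b$. Put $\ell_s=\liminf_k f_s[k]/f_b[k]$. We have $1\le\ell_s<\infty$ by Lemmas~\ref{lem-tree}(i) and~\ref{lem-polya}(i). If necessary, the path is extended by fictitious agents, which do not affect those upstream.

Restart the solution $f$ from all ones at any time $k_0$, and call the result $\tilde f$. By Lemma~\ref{lem-tree}(iii), $f_s/\tilde f_s\to f_b[k_0]$, while $f_b/\tilde f_b=f_b[k_0]$. So $\ell_s$ is a function of the weights from time $k_0$ on. By Kolmogorov's zero--one law, it is a constant determined by the public parameters.

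The coalition knows $e_s[k]$ and $\Phi_b[k]$. By Lemma~\ref{lem-tree}(iii), the eventual sign of $e_s[k]$ is that of $e_b[0]$, and
\begin{align*}
|e_b[0]|=\frac1{\ell_s}\liminf_{k\to\infty}\frac{|e_s[k]|}{\Phi_b[k]}.
\end{align*}
Hence $b$ is disclosed.

\emph{Case 3: the parent is the leader, and no child or grandchild of $b$ is in $S$.} Let $U$ consist of $b$, its children and its grandchildren. Let $\Hid$ be the set of all edges with a sender in $U$, and let $\xi=1$. We damp the displacement slowly inside $U$, using square summable changes of density as in Kakutani's theorem \cite{kakutani}.

Put $\theta_k=(k+1)^{-3/5}$. Choose a $C^1$ function $\psi$ on $\R$ that is positive on $(w_-,w_+)$ and zero elsewhere, with $\psi\le1-w_+$ and $|\psi'|\le1/2$. Let $\Delta_b=f_b$. For $i\in U\setminus\{b\}$ with parent $p$, put $\Delta_i[0]=0$ and
\begin{align}\label{eq-damp}
\Delta_i[k+1]=\big(1-w_i[k]-\theta_k\psi(w_i[k])\big)\Delta_i[k]+w_i[k]\Delta_p[k].
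\end{align}
By induction, $0\le\Delta_i\le f_i$. On the edge $(p,i)$, use
\begin{align*}
\varphi(w)=w+g_i[k]\psi(w),\qquad
g_i[k]=\frac{-\theta_k\,\eta\Delta_i[k]}{d_i[k]+\eta(\Delta_p[k]-\Delta_i[k])},
\end{align*}
and stop if the denominator vanishes or $|g_i[k]|>\theta_k$. On the edges that leave $U$, use \eqref{eq-comp}. Inserting these weights into \eqref{eq-tree} shows that the new errors are $e_i+\eta\Delta_i$ in $U$ and $e_i$ elsewhere. So the substitution is invisible.

By Lemma~\ref{lem-tree}(iv), the edges inside $U$ cause no stop when $\eta$ is below a positive random number. On these edges, $\varphi$ maps $[w_-,w_+]$ onto itself. Their factors in $J_n$ are $1+g_i[k]\psi'(w_i[k])\ge1/2$, where $g_i=0$ after a stop. Since $\E\psi'(w_i[k])=0$, the terms $g_i[k]\psi'(w_i[k])$ are martingale differences bounded by $\theta_k$. As $\sum_k\theta_k^2<\infty$, the product of these factors converges a.s.\ to a positive limit. By Lemma~\ref{lem-sub}(i), it remains to show that $\Gamma_\infty<\infty$ a.s.

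Take an edge that leaves $U$, and label the path to its receiver $0\to1\to2\to3\to4$, with $b=1$. From \eqref{eq-damp} and $f_i[k+1]\ge(1-w_i[k])f_i[k]$, we get
\begin{align}\label{eq-ratio}
\frac{\Delta_i[k+1]}{f_i[k+1]}\le\big(1-\theta_k\psi(w_i[k])\big)\frac{\Delta_i[k]}{f_i[k]}+C\,\frac{\Delta_{i-1}[k]}{f_i[k]},\quad i=2,3.
\end{align}
Divide time into the blocks $T_j=[j^3,(j+1)^3)$. By Hoeffding's inequality and the Borel--Cantelli lemma, a.s.
\begin{align}\label{eq-block}
\sum_{k\in T_j}\theta_k\psi(w_i[k])\ge cj^{1/5}\quad\text{for all large }j.
\end{align}
Call a quantity small if it is at most $\exp(-cj^{1/5})$ for a constant $c>0$ and all large $j$.

By Lemma~\ref{lem-polya}(ii) and $\Delta_{i-1}\le f_{i-1}$, there is $i\in\{2,3,4\}$ for which $\Delta_{i-1}/f_i$ is small on $T_j\cup T_{j+1}\cup T_{j+2}$. If $i<4$, then \eqref{eq-ratio} and \eqref{eq-block} show that $\Delta_i/f_i$ is small on all these blocks except the first. The same is then true of $\Delta_i/f_{i+1}$, because $f_{i+1}\ge f_i$. After at most two such steps, $\Delta_3/f_4$ is small on $T_{j+2}$.

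Therefore $\Delta_3[k]/|d_4[k]|=O(\exp(-ck^{1/15}))$, by Lemma~\ref{lem-tree}(iv). This gives $\Gamma_\infty<\infty$, and $b$ is private.
\eproof

\section{Examples}\label{sec-examples}

Both examples have first order agents and $\delta=0.5$. The numbers are obtained by integration.

Let two agents listen to each other, with nominal weights $1$ and $\epsilon=0.2$. With $w,w'$ independent and uniform on $[0.1,0.3]$,
\begin{align*}
\chi_b=\E\ln(1-w)\approx-0.226,\qquad \Lambda_b=\E\ln(1-w-w')\approx-0.520.
\end{align*}
Each agent recovers the other's initial state, with optimal error exponent about $0.29$. Thus independent weights in the two directions do not by themselves remove the sole neighbor attack. Now let one of the two agents also listen to a leader, with nominal weight $1$. Both become followers on a cycle, and each is private against every coalition by Theorem~\ref{thm-first}.

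Next consider the path $0\to1\to2\to3\to4$, with nominal weights $1$ and $\epsilon=0.4$. By Theorem~\ref{thm-tree}, agent $1$ is disclosed to the coalitions $\{0,2\}$ and $\{0,3\}$, but is private against $\{0,4\}$. Agents $2$, $3$ and $4$ are private against every coalition. By \eqref{eq-fG}, $\mu_{1,s}=\chi$ for $s=2,3,4$, and this value does not depend on $\bar a_{10}$. So Theorem~\ref{thm-first} applies when $\bar a_{10}$ is changed. For $\bar a_{10}=0.9$, agent $1$ is disclosed to $\{0,4\}$ as well. For $\bar a_{10}=1.1$, it is private against every coalition.

\section{Conclusion}\label{sec-conclusion}

For the directed consensus protocol with independent uniform secret weights, exact recovery of a surrounded agent's initial state is governed by its forgetting exponent and a consensus exponent. Their comparison gives the privacy threshold and the optimal exponential rate of estimation. It also shows that many followers need no honest neighbor. On first order trees with equal nominal weights, the exponents coincide, and disclosure of a child of the leader reaches exactly two links downstream. The case of equal exponents on general graphs remains open. The analysis assumes real arithmetic and a coalition that follows the protocol, so finite word length and active attacks need separate treatment.

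\end{document}
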